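# The Regularization Path of the Goemans-Williamson Scheme for the Prize-Collecting Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the output of the Goemans-Williamson (GW) scheme for the Prize-Collecting Steiner Tree Problem changes when all prizes are multiplied by a parameter $\lambda$. For the unrooted scheme with positive edge costs and fixed tie-breaking, we show that a graph with $n$ nodes gives rise to only $n^{O(\log n)}$ different runs and trees as $\lambda$ ranges over all positive reals. They can be listed in quasi-polynomial time. The bound is tight up to the constant in the exponent, even on planar graphs.

The original rooted scheme, in which the cluster of the root does not grow, behaves differently. It can return $2^{(n-3)/2}$ different trees on an outerplanar graph. Moreover, it is NP-hard to decide whether some $\lambda$ in a given interval makes it return a tree of a given size.

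Finally, if the $m$ edge costs are drawn independently from $(0,1]$ with densities at most $\phi$, the unrooted scheme grows only $O(\phi mn)$ different forests in expectation.

## 1 Introduction

The *prize-collecting Steiner tree problem* (PCST) asks for a subtree of a weighted graph that minimizes the cost of its edges plus the prizes of the nodes it leaves out. The problem is NP-hard. The standard algorithm is the moat-growing scheme of Goemans and Williamson [GW95], which gives a factor-2 approximation for the rooted problem. Johnson, Minkoff, and Phillips [JMP00] introduced an unrooted version. Hegde, Indyk, and Schmidt [HIS14] gave an implementation of it that handles graphs with hundreds of thousands of edges in about a second.

Our question comes from the image instances in [HIS14]. There, the prizes are pixel intensities, and the edge cost is tuned until the tree covers about the desired number of pixels. Dividing all costs by $\lambda$ has the same effect as multiplying all prizes by $\lambda$, and the same parameter drives the Lagrangian algorithms for $k$-MST [CRW04, Gar05]. Borrowing a term from statistics, we call the sequence of results obtained as $\lambda$ increases the *regularization path*. How long can this path be, and can one compute all of it? We know of no earlier bound on the number of trees along the path other than the $2^{O(n\log n)}$ obtained by counting all trees.

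In this paper, we show that the answer depends on the root. For the unrooted scheme with positive costs, the worst-case length of the path is $n^{\Theta(\log n)}$, and the path can be computed in quasi-polynomial time (Theorems 2 and 4). So in quasi-polynomial time one can find, for instance, the cheapest tree with exactly $k$ nodes that the scheme returns for any $\lambda$. For the rooted scheme of [GW95], the path can have exponential length, and deciding whether a given size occurs for some $\lambda\in(1,2)$ is NP-hard (Theorem 5). For independent random costs of bounded density, the unrooted scheme grows polynomially many forests in expectation (Theorem 3).

The main work is the upper bound. We show that the family of clusters that become inactive changes fewer than $n^2$ times. While this family is fixed, the growth stage is a nested sequence of shortest path and spanning tree computations. The nesting can be $\Omega(n)$ levels deep, and the moat radii can have slopes $2^{\Omega(n)}$ in $\lambda$, so bounds for parametric shortest paths cannot be applied level by level. Instead, we treat a whole heavy path of the nesting at once. Along such a path, every comparison that matters reduces to comparing a concave function with an affine one.

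Section 2 fixes the version of the GW scheme that we study and reviews earlier work. Section 3 describes how to trace the path, Section 4 bounds its length, and Section 5 constructs the hard instances.

## 2 Preliminaries

Throughout, $G=(V,E)$ is a simple connected graph with $n\ge2$ nodes, $m$ edges, and positive edge costs $c$. The prizes are $\pi_\lambda=\pi_0+\lambda\pi_1$, where $\pi_0,\pi_1\ge0$ and $\lambda>0$. Our upper bounds hold for every $\pi_0$, and our lower bounds use $\pi_0=0$. We extend $c$ and $\pi_\lambda$ additively to sets. Intervals may be open, closed, half-open, or single points. Logarithms are binary.

**Definition 1 (PCST).** *Find a subtree $T$ of $G$ that minimizes $c(T)+\pi_\lambda(V\setminus T)$. In the rooted problem, $T$ must contain a given node $r$.*

### 2.1 The Goemans-Williamson (GW) algorithm

The *growth stage* maintains a forest $F$ and a partition of $V$ into clusters. Each cluster $C$ is active or inactive and has a *reserve* $R(C)$, the part of its prize not yet spent on moats. Each node $v$ has a *radius* $d_v(t)$, the total width of the moats around it at time $t$. Initially, each node is an active cluster with reserve $\pi_\lambda(v)$ and radius $0$.

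While a cluster is active, its reserve falls and the radii of its nodes rise, all at unit rate. An edge $uv$ is *tight* if $d_u+d_v\ge c(uv)$. At each time, events are processed in the following order.

1. **Merges.** As long as some tight edge joins two clusters, the first such edge in a fixed order of $E$ is added to $F$. The two clusters are replaced by their union, which is active and receives both reserves.
2. **Deactivations.** The active clusters with reserve $0$ become inactive, in the order of their smallest nodes.

We let the process run until no cluster is active. Its *transcript* is the list of its events, without their times. Three facts follow from the rules.

- **(F1)** After the events at time $t$, the clusters are the components formed by the tight edges, and a cluster is active if and only if its reserve is positive.
- **(F2)** An edge that causes a merge at time $t$ has $d_u(t)+d_v(t)=c(uv)$, and one of its endpoints was growing just before $t$.
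- **(F3)** Every active cluster contains a node that has never been inactive. This follows from (F2) by induction.

The *pruning stage* is the strong pruning of [JMP00]. It returns the subtree of a forest $F'\subseteq F$ with the smallest objective value, and we break ties lexicographically. In [HIS14], $F'$ is the tree of the active cluster at the moment when only one remains. This gives a factor-2 approximation [JMP00, FFFdP10], and so does the choice $F'=F$. Unless stated otherwise, we allow either choice. In both cases the transcript determines $F'$.

**Definition 2 (Regularization path).** *The regularization path is the partition of $(0,\infty)$ into maximal intervals on which the transcript and the returned tree are constant.*

The *rooted scheme* of [GW95] differs in two ways: the cluster containing $r$ is always inactive, and pruning returns the best subtree of $F$ that contains $r$. We consider it only in Section 5.2.

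### 2.2 Parametric variants of the GW algorithm

Garg's $k$-MST algorithm [Gar05] and its successors [PFFSW20, BMWW23] track event times as piecewise affine functions of $\lambda$. In polynomial time, they find one threshold at which the size of a pruned tree crosses $k$. They do not bound the rest of the path. The nodes that have never been inactive, which are central to our analysis, also appear in the kernels of [BMWW23]. Monotonicity of moat growth has been used in cost sharing, for a modified process in [GKLRS07]. Our Lemma 3 is a coupling argument in the same spirit.

For shortest paths with affine edge lengths, Gusfield [Gus80] proved that the distance has $n^{O(\log n)}$ linear pieces. Carstensen [Car83] proved a matching lower bound. It was refined by Mulmuley and Shah [MS01] and extended to planar graphs by Gajjar and Radhakrishnan [GR19].

Our lower bound for the unrooted scheme is a reduction from this problem. Our upper bound uses a weighted form of Gusfield's halving argument, the heavy paths of Sleator and Tarjan [ST83], and a Voronoi argument due to Mehlhorn [Meh88]. The model of random costs follows Beier and Vöcking [BV06].

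## 3 Algorithm

### 3.1 Overview

The algorithm is a standard parametric sweep. It runs the growth stage at the current value of $\lambda$, determines how far $\lambda$ can increase before the transcript changes, and continues from there. It spends polynomial time on each transcript, so its efficiency rests on the bound in Section 4.

### 3.2 Detailed description

In Algorithm 1, $\varepsilon$ is a positive infinitesimal. At $\beta+\varepsilon$, affine functions are compared first by their values at $\beta$ and then by their slopes.

```
Algorithm 1  Tracing the regularization path.
1: function GWPath(V, E, c, π0, π1)
2:     λ ← 0 + ε
3:     loop
4:         Run the growth stage at λ.
5:         J ← the set of all parameters with the same transcript
6:         Split J according to the pruned tree and report the pieces.
7:         β ← sup J
8:         if β = ∞ then return
9:         if β ∈ J then λ ← β + ε else λ ← β
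```

The next two lemmas justify lines 5 and 6.

**Lemma 1.** *The parameters that produce a given transcript form an interval. On this interval, the event times and the radii at these times are affine in $\lambda$. For rational input, the interval can be computed in polynomial time.*

*Proof.* Fix a prefix of the transcript, and suppose that the current time, radii, and reserves are affine in $\lambda$. The candidates for the next event are the active clusters and the edges that leave them. The waiting time of a candidate is a reserve, the slack of an edge, or half such a slack, so it is affine.

The condition that a given candidate comes next is therefore a system of strict and weak linear inequalities in $\lambda$. After that event, all quantities are again affine. There are fewer than $2n$ events, and each adds $O(1)$ bits to the coefficients once the input is scaled to integers. ∎

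**Lemma 2.** *For a fixed forest $F'$, the range of $\lambda$ splits into at most $2n^2$ intervals on which strong pruning returns a fixed tree. For rational input, they can be computed in polynomial time.*

*Proof.* Root a component of $F'$ at a node $v$. The best net worth of a subtree hanging from a node $u$ is
$$W(u)=\pi_\lambda(u)+\sum_{u'\text{ child of }u}\max\{0,\,W(u')-c(uu')\},$$
which is nondecreasing in $\lambda$. Hence the largest optimal subtree containing $v$ only grows with $\lambda$, and it takes at most $n$ values.

Over all $v$, the optimal value is thus a lower envelope of at most $n^2$ lines. The set of optimal subtrees is constant in the interior of each piece of the envelope. The method of Eisner and Severance [ES76] finds the pieces with $O(n^2)$ calls to strong pruning. ∎

## 4 Analysis

We call a cluster a *dead set* at the moment it is deactivated, and we write $\tau_C$ for the time at which $C$ dies. The dead sets form a laminar family $\mathscr D$. Let $C(v)$ be the first dead set that contains $v$. By (F3), every dead set equals $C(v)$ for some $v$.

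### 4.1 The dead sets change rarely

**Lemma 3.** *Let $\lambda<\lambda'$, and use primes for the run at $\lambda'$. After the events at any time $t$, we have $d_v(t)\le d'_v(t)$ for all $v$. Moreover, every cluster $C'$ of the second run is a union of clusters $C$ of the first run, and*
$$R'(C')\ \ge\ \sum_{C\subseteq C'}R(C).$$

*Proof.* The statement holds at time $0$. Suppose that it holds at time $t_0$, and let $t_1$ be the next event time of either run. Let $C'$ contain $k$ active clusters of the first run.

If $k\ge1$, then $R'(C')>0$, so all nodes of $C'$ grow in the second run. The left side of the inequality falls at rate $1$, and the right side at rate $k$. If $k=0$, no node of $C'$ grows in the first run, and the right side stays $0$. So both inequalities persist until $t_1$.

At $t_1$, the inequality for the radii and (F1) show that the first partition still refines the second. Merges add reserves, so the inequality for the reserves is preserved. ∎

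**Corollary 1.** *The range of $\lambda$ splits into at most $n^2$ intervals on which $\mathscr D$ is constant.*

*Proof.* The set $C(v)$ is the cluster of $v$ at the first time its reserve is $0$. By Lemma 3, increasing $\lambda$ can only delay this time, and it can only enlarge the cluster of $v$ at each fixed time. Hence $C(v)\subseteq C'(v)$. Every change of $\mathscr D$ therefore increases $\sum_v|C(v)|$, which lies between $n$ and $n^2$. ∎

### 4.2 A closed form for the growth stage

Fix $C\in\mathscr D$. Its *children* are the maximal dead sets properly contained in it. The remaining nodes form the nonempty set $U_C$ of its *fresh nodes*. A *part* of $C$ is a child or a fresh node.

For a dead set $X$ and $v\in X$, let $\rho_X(v)=d_v(\tau_X)$. For a child $X$, let $\sigma_X>\tau_X$ be the time at which it is woken by a merge. For a fresh node $w$, viewed as a part of size $1$, let $\sigma_w=0$ and $\rho_w(w)=0$.

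From time $\sigma_X$ on, the part $X$ grows without interruption until $C$ dies. So for $v\in X$,
$$d_v(t)=\rho_X(v)+t-\sigma_X\qquad(\sigma_X\le t\le\tau_C),\tag{1}$$
and in particular
$$\rho_C(v)=\rho_X(v)+\tau_C-\sigma_X.\tag{2}$$

Let $G_C$ be the multigraph obtained from $G[C]$ by contracting the children. An edge $e=uv$ between different parts $X\ni u$ and $Y\ni v$ gets the length
$$\bar c(e)=c(e)-\rho_X(u)-\rho_Y(v)$$
and the key $\mu(e)=\frac12(\sigma_X+\bar c(e)+\sigma_Y)$. We write $\operatorname{dist}_C$ for distances in $G_C$. Let $\operatorname{mst}_C$ be the weight of a minimum spanning tree of the complete graph on $U_C$ with weights $\operatorname{dist}_C$.

**Theorem 1.** *The following hold for every dead set $C$.*

- *(a) All lengths in $G_C$ are nonnegative, and $\sigma_X=\operatorname{dist}_C(U_C,X)$ for every part $X$.*
- *(b) The edges of $F$ in $G_C$ are those that Kruskal's algorithm selects for the keys $\mu$, with ties broken by the edge order. Each such edge $e$ is added at time $\mu(e)$.*
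- *(c) $\tau_C=\pi_\lambda(U_C)-\frac12\operatorname{mst}_C$.*

*Proof.* (a) Let $e=uv$ join $X\ni u$ and $Y\ni v$, where $\sigma_X\le\sigma_Y$. We claim that
$$0\le\sigma_Y-\sigma_X\le\bar c(e).\tag{3}$$
This is clear if $Y$ is fresh. Otherwise, $u$ and $v$ lie in different clusters before time $\sigma_Y$, so $d_u(\sigma_Y)+d_v(\sigma_Y)\le c(e)$. By (1), this is the claim. Summing along a path gives $\sigma_Y\le\operatorname{dist}_C(U_C,Y)$.

Conversely, let $e=uv$ be the edge that wakes a child $Y\ni v$, and let $X$ be the part containing $u$. Since $X$ is now joined to a node outside it, $\sigma_X\le\sigma_Y$. By (F2), $u$ was growing just before $\sigma_Y$, so in fact $\sigma_X<\sigma_Y$. Then (1) and (F2) give $\sigma_Y=\sigma_X+\bar c(e)$. Induction on $\sigma_Y$ yields a path of length $\sigma_Y$ from $U_C$ to $Y$.

(b) Let $e=uv$ join $X$ and $Y$, and let $t\le\tau_C$. If $e$ is tight at time $t$, then $\sigma_X,\sigma_Y\le t$. By (3), the same holds if $\mu(e)\le t$. In either case, (1) gives
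$$d_u(t)+d_v(t)-c(e)=2(t-\mu(e)).$$
So $e$ is tight at time $t$ exactly when $\mu(e)\le t$, and by then each of $X$ and $Y$ lies in a single cluster. All parts are connected by time $\tau_C$. Hence the merges between parts are the steps of Kruskal's algorithm.

(c) The prize of each child is spent by the clusters inside that child. The rest of the prize of $C$, namely $\pi_\lambda(U_C)$, is spent by the other active clusters inside $C$. By (F3), these are exactly the clusters that meet $U_C$. If $k(t)$ is their number, then
$$\pi_\lambda(U_C)=\int_0^{\tau_C}k(t)\,dt.$$

We claim that $k(t)$ is the number of components of the graph on $U_C$ that joins all pairs at distance at most $2t$. If two fresh nodes are this close, then by (a) every edge on a shortest path between them has key at most $t$. Conversely, take a path between two fresh nodes whose edges have keys at most $t$. Replace each child on it by a nearest fresh node. By (a), consecutive nodes are then at distance at most $2t$. This proves the claim.

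Since $k(\tau_C)=1$, the claim gives $\int_0^{\tau_C}(k(t)-1)\,dt=\frac12\operatorname{mst}_C$. ∎

**Corollary 2.** *On an interval where $\mathscr D$ is constant, all $\tau_C$ and $\rho_C(v)$ are convex in $\lambda$. All $\sigma_X$ and all distances in the graphs $G_C$ are concave.*

*Proof.* We use induction on $|C|$. The lengths $\bar c$ in $G_C$ are concave by the induction hypothesis. Sums and minima preserve concavity, so the distances, the $\sigma_X$, and $\operatorname{mst}_C$ are concave. Now apply Theorem 1(c) and (2). ∎

These functions can be very steep. Consider a star whose center $a$ has prize $\lambda$, and whose $i$-th leaf has prize $(2i+1)\lambda$ and an edge of cost $3i$. Near $\lambda=1$, the center dies at about the times $1,3,5,\dots$ and is woken by the next leaf in between. By (2), its radii at these deaths satisfy
$$\rho_i=2\rho_{i-1}+(2i+1)\lambda-3i,$$
so the slope at least doubles with each leaf. The theorem of [HIS14] that even integer inputs give integer event times thus controls the denominators of the coefficients, but not their size.

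### 4.3 One heavy path

For the rest of the upper bound, fix an interval $I$ on which $\mathscr D$ is constant. Let $C\in\mathscr D$ have size $N\ge2$. Define
$$A_1\subset\dots\subset A_k=C$$
by letting $A_{i-1}$ be a largest child of $A_i$, until we reach a set $A_1$ without children. We abbreviate $U_{A_i},\tau_{A_i},\sigma_{A_i},\operatorname{dist}_{A_i}$ as $U_i,\tau_i,\sigma_i,\operatorname{dist}_i$.

The parts of $A_i$ other than $A_{i-1}$ are the *side parts of level $i$*. The side parts of all levels partition $C$, and each has size at most $N/2$. For $u\in C$, we write $\rho(u)=\rho_X(u)$, where $X$ is the side part containing $u$.

The time that the heavy path has spent asleep is
$$S_1=0,\qquad S_{i+1}=S_i+\sigma_i-\tau_i.$$
By Corollary 2, **$S_i-S_j$ is concave whenever $j\le i$.** For a side part $X$ of level $j$, let $z_X=\sigma_X-S_j$. Repeated use of (2) gives
$$\rho_{A_i}(u)=\rho(u)+\tau_i-S_i-z_X\qquad(u\in X,\ i\ge j).\tag{4}$$

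Next, define a directed multigraph $H$ on the side parts. An edge $uv$ between different side parts $X\ni u$ and $Y\ni v$ gives an arc from $X$ to $Y$ if the level of $X$ is at most that of $Y$. The arc has length $c(uv)-\rho(u)-\rho(v)$. Since radii only grow, Theorem 1(a) shows that this length is nonnegative.

Let $h(X,Y)$ be the distance in $H$, which may be infinite. The function $h$ depends only on the radii within the side parts, and not on the times along the heavy path.

**Lemma 4.** *For every side part $Y$ of level $i$,*
$$z_Y=\min\{h(w,Y)-S_j:\ j\le i,\ w\in U_j\}.\tag{5}$$
*If $i\ge2$, then also*
$$\operatorname{dist}_i(A_{i-1},Y)=S_{i-1}-\tau_{i-1}+\min\{h(w,Y)-S_j:\ j<i,\ w\in U_j\}.\tag{6}$$

*Proof.* We use induction on $i$. At level $1$, all side parts are fresh and both sides of (5) are $0$.

Let $i\ge2$. The paths in $G_{A_i}$ that avoid $A_{i-1}$ are the paths of $H$ within level $i$, with the same lengths. A shortest path from $A_{i-1}$ to $Y$ starts with an edge out of some side part $X$ of lower level and then stays within level $i$. By (4), its length is $S_{i-1}-\tau_{i-1}+z_X$ plus its length in $H$.

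Now substitute (5) for $z_X$. Levels never decrease along a path of $H$, so every path from a lower level to $Y$ splits at its last part of level below $i$. Minimizing over all choices gives (6).

By Theorem 1(a), distinguishing whether a shortest path uses $A_{i-1}$,
$$\sigma_Y=\min\Big\{\min_{w\in U_i}h(w,Y),\ \ \sigma_{i-1}+\operatorname{dist}_i(A_{i-1},Y)\Big\}.$$
Since $\sigma_{i-1}+S_{i-1}-\tau_{i-1}=S_i$, subtracting $S_i$ gives (5). ∎

The next lemma shows that the whole heavy path, however long, contributes only a polynomial factor.

**Lemma 5.** *Let $J\subseteq I$ be an interval on which all finite distances $h(X,Y)$ are affine. Then $J$ splits into $O(n^4)$ intervals on which all $\tau_i$, all $\sigma_i$ with $i<k$, and all $\sigma_Y$ for side parts $Y$ are affine.*

*Proof.* For $i\ge2$ and $w\in U_i$, let $g_w=\operatorname{dist}_i(A_{i-1},w)$. It is concave by Corollary 2. Consider the following $O(n^4)$ comparisons, omitting those with an infinite term.

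1. $h(w,Y)-S_j$ against $h(w',Y')-S_{j'}$, for $w\in U_j$, $w'\in U_{j'}$, and any side parts $Y,Y'$.
2. $g_{w_1}+g_{w_2}$ against $h(w_3,w_4)$, for $w_1,\dots,w_4$ in a common set $U_i$ with $i\ge2$.

In each comparison, the difference of the two sides is concave on $J$, up to sign. The sign of a concave function is constant on each of at most five intervals, no matter how many linear pieces the function has. So $J$ splits into $O(n^4)$ intervals on which all outcomes, including ties, are constant. Fix one of them.

The comparisons of the first type fix the minimizers in (5) and (6). By (6), they also fix the order of the values $g_w$ within each $U_i$. Let $w^*\in U_i$ minimize $g_w$, so that $\sigma_{i-1}=g_{w^*}$. For distinct $w,w'\in U_i$,
$$\operatorname{dist}_i(w,w')=\min\{h(w,w'),\ g_w+g_{w'}\}.$$

Regard the two terms as parallel edges between $w$ and $w'$. If $w^*\notin\{w,w'\}$, the edge of weight $g_w+g_{w'}$ is a heaviest edge of the triangle that it forms with the edges of weights $g_{w^*}+g_w$ and $g_{w^*}+g_{w'}$. It is therefore not needed for a minimum spanning tree.

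The remaining edges have weights $h(w,w')$ and $g_{w^*}+g_w$, and our comparisons fix their order. Hence $\operatorname{mst}_{A_i}$ is the sum of a fixed set of these weights. For $i=1$, the same holds with only the weights $h(w,w')$.

We finish by induction on $i$. At level $1$, we have $S_1=0$, and $\tau_1$ is affine by Theorem 1(c). Suppose that $S_1,\dots,S_{i-1}$ and $\tau_{i-1}$ are affine. By (6), all $g_w$ with $w\in U_i$ are affine. So are $\sigma_{i-1}$, $S_i$, and $\operatorname{mst}_{A_i}$, and hence $\tau_i$. Finally, (5) shows that $\sigma_Y=z_Y+S_i$ is affine for every side part $Y$ of level $i$. ∎

### 4.4 The length of the path

For $X\in\mathscr D$, let $f(X)$ be the least number of intervals into which $I$ can be split so that, on each of them, the following are affine:

- $\tau_A$ for all dead sets $A\subseteq X$;
- $\sigma_A$ for all dead sets $A\subsetneq X$.

By (2), the radii $\rho_X(v)$ are then affine too. For a fresh node $w$, let $f(w)=1$.

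Applying Gusfield's bound to $H$ directly would lose a factor $n^{O(\log n)}$ at each of up to $\log n$ levels of recursion. We avoid this by halving paths according to the sizes of their parts, so that large parts enter the computation late.

**Lemma 6.** *We have $f(C)\le|C|^{O(\log n)}$ for every $C\in\mathscr D$.*

*Proof.* If $|C|=1$, then $f(C)=1$. Otherwise we use the notation of Section 4.3.

For $u,v\in C$, let $p_0(u,v)=c(uv)$ if $uv$ gives an arc of $H$ from the side part of $u$ to that of $v$, and let $p_0(u,v)=\infty$ otherwise. Define
$$p_{\ell+1}(u,v)=\min\Big\{p_\ell(u,v),\ \min_{X,a,b}\big(p_\ell(u,a)-\rho(a)-\rho(b)+p_\ell(b,v)\big)\Big\},$$
where $X$ ranges over the side parts with $|X|<2^{\ell+1}$, and $a,b\in X$.

Consider the walks in $H$ whose first arc leaves from the node $u$ and whose last arc arrives at the node $v$. By induction, the quantity $p_\ell(u,v)-\rho(u)-\rho(v)$ has two properties.

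- If it is finite, it is the length of such a walk.
- It is at most the length of every such walk whose inner parts have total size less than $2^\ell$.

For the induction step in the second property, take a walk whose inner parts have total size in $[2^\ell,2^{\ell+1})$. Cut it at the first inner part at which the running total reaches $2^\ell$. The inner parts on either side then have total size less than $2^\ell$.

Let $L=\lceil\log N\rceil$. Since arc lengths are nonnegative, we obtain for $X\ne Y$
$$h(X,Y)=\min_{u\in X,\,v\in Y}\big(p_L(u,v)-\rho(u)-\rho(v)\big).\tag{7}$$

Each round of the recursion, and also (7), takes at most $n^2$ minima of at most $n^2+1$ terms each. An interval on which the terms are affine therefore splits into $O(n^4)$ intervals on which the minima are affine. Choose $q=O(n^4)$ with $q\ge4$ that bounds both this number and the number in Lemma 5.

Let $b_\ell$ be the number of intervals needed to make all finite $p_\ell(u,v)$ affine on $I$. Then $b_0=1$ and
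$$b_{\ell+1}\le q\Big(b_\ell+\sum_{|X|<2^{\ell+1}}f(X)\Big),$$
where sums run over side parts. A part $X$ contributes only for those $\ell$ with $L-\ell<2+\log(N/|X|)$. Unrolling the recurrence gives
$$b_L\ \le\ q^L+2\sum_Xf(X)\,q^{2+\log(N/|X|)}\ \le\ 3\sum_Xf(X)\,q^{2+\log(N/|X|)}.$$
The last step uses that at least one side part is a fresh node.

Now refine this partition by the partitions of all side parts, apply (7), and then apply Lemma 5. On the resulting intervals, every function in the definition of $f(C)$ is affine. Since $\log(N/|X|)\ge1$, we get
$$f(C)\ \le\ \sum_Xf(X)\,q^{5+\log(N/|X|)}\ \le\ \sum_Xf(X)\,(N/|X|)^{6\log q}.$$
The sizes of the side parts sum to $N$. Induction on $N$ therefore gives $f(C)\le N^{1+6\log q}$. ∎

We can now prove the main result.

**Theorem 2.** *For positive edge costs and prizes $\pi_0+\lambda\pi_1$ with $\pi_0,\pi_1\ge0$, the regularization path of the unrooted GW scheme has $n^{O(\log n)}$ intervals. For rational input of length $B$, Algorithm 1 computes it in time $n^{O(\log n)}\operatorname{poly}(B)$.*

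*Proof.* Apply Corollary 1, and then apply Lemma 6 to the maximal dead sets. This gives $n^{O(\log n)}$ intervals on which $\mathscr D$ is constant and all $\tau_C$ and all keys $\mu(e)$ are affine.

Each of these intervals splits into $O((m+n)^2)$ intervals on which the order of these functions, including ties, is constant. By Theorem 1(b), this order and $\mathscr D$ determine the transcript. Lemma 2 accounts for pruning, and Lemmas 1 and 2 give the running time. ∎

### 4.5 Random edge costs

Monotonicity also shows that superpolynomially many forests require finely tuned costs.

**Theorem 3.** *Let the edge costs be independent random variables in $(0,1]$ with densities at most $\phi$. Fix $\pi_0,\pi_1\ge0$. In the unrooted scheme, the expected number of maximal intervals on which the final forest $F$ is constant is $O(\phi mn)$. If strong pruning is applied to all of $F$, the expected number of returned trees is $O(\phi mn^3)$.*

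*Proof.* Fix an edge $e=uv$, condition on the other costs, and run the growth stage on $G-e$. Our results on the growth stage do not use connectivity, so they apply to this run.

Let $\theta(\lambda)\in(0,\infty]$ be the time at which $u$ and $v$ enter the same cluster, and let $Z(\lambda)=d_u(\theta)+d_v(\theta)$. If $\theta=\infty$, we use the final radii. The runs on $G$ and $G-e$ agree until $e$ causes a merge. Hence $e\in F$ if $c(e)<Z$, and $e\notin F$ if $c(e)>Z$.

By Lemma 3, $\theta$ is nonincreasing. On the initial interval where $\theta=\infty$, the function $Z$ is nondecreasing.

On the remaining interval, Theorem 1(a,b) gives $\theta\le n$. For $\lambda<\lambda'$ in this interval, Lemma 3 and the unit growth rate give
$$Z(\lambda')\ \ge\ Z(\lambda)-2\big(\theta(\lambda)-\theta(\lambda')\big).$$
So $Z-2\theta$ is nondecreasing with values in $[-2n,0]$. Thus $Z=(Z-2\theta)+2\theta$ has total variation at most $4n$ on this interval.

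By Lemma 1, $Z$ consists of finitely many affine pieces. Almost surely, $c(e)$ differs from all values and limits of $Z$ at the ends of these pieces. In that case, the membership of $e$ in $F$ changes once for each passage of $Z$ across the level $c(e)$.

The number of passages, integrated over all levels, is the total variation. So the expected number of changes is at most $4\phi n+2$, where the term $2$ covers the initial interval and its endpoint. Summing over all edges gives the first claim, and Lemma 2 gives the second. ∎

## 5 Hard instances

### 5.1 The unrooted scheme

We use Theorem 1 of [GR19]. For every large $\nu$, it gives a planar directed acyclic graph with $\nu$ nodes, a source $s$, a sink $s'$, and affine arc weights, such that the distance from $s$ to $s'$ has $\nu^{\Omega(\log\nu)}$ linear pieces.

**Theorem 4.** *There are planar instances with at most $n$ nodes and $\pi_0=0$ on which the unrooted GW scheme returns $n^{\Omega(\log n)}$ different trees.*

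*Proof.* Take the graph above and delete the nodes that lie on no path from $s$ to $s'$. After an affine change of the parameter, we may assume that every linear piece meets $(1,2)$ in an interval of positive length. Write the arc weights as $a_e-2\lambda b_e$.

Number the nodes in topological order, and let $k_e\ge1$ be the increase of this number along the arc $e$. Add $Kk_e$ to every $b_e$, with $K$ large enough that all $b_e\ge0$. Then add $Mk_e$ to every $a_e$. This changes all directed paths from $s$ to $s'$ by the same affine function. For large $M$, we have $a_e>8\max_{e'}b_{e'}$ for all $e$. Moreover, for $\lambda\in(1,2)$, no shortest undirected path from $s$ to $s'$ uses an arc backwards.

Replace each arc $e$ by two undirected edges of cost $a_e/2$, and give their common node the prize $\lambda b_e$. Give $s$ and $s'$ the prize $\lambda P$, where $P>c(E)+2\sum_eb_e$. All other prizes are $0$. The new graph is planar and has $O(\nu)$ nodes.

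Let $\lambda\in(1,2)$. All nodes except $s$ and $s'$ die as singletons before any edge is tight. The clusters of $s$ and $s'$ stay active until all of $V$ is one cluster. So $V$ is a dead set with $U_V=\{s,s'\}$, and the arc $e$ has total length $a_e-2\lambda b_e$ in $G_V$.

Until the two clusters meet, each merge attaches a sleeping node $v$ to one of them. By Theorem 1(b), the path in $F$ from $s$ or $s'$ to $v$ then has length $\sigma_v$. The two clusters meet at time $\frac12\operatorname{dist}_V(s,s')$, as in the proof of Theorem 1(c), and this time is the key of the joining edge. So the path from $s$ to $s'$ in $F$ is a shortest path of $G_V$.

Pruning keeps both $s$ and $s'$, and hence this path. Interior points of different linear pieces have different shortest paths, so they give different trees. ∎

These instances have nonuniform costs and prizes. We do not know whether the path is polynomial when all costs are equal and $\pi_0=0$, as in the image instances of [HIS14].

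### 5.2 The rooted scheme

In the rooted scheme, a node stops growing when it reaches the cluster of the root. A node that arrives earlier keeps a smaller radius, which delays its neighbors. This breaks Lemma 3, and it lets us simulate negation.

A *circuit* has the input $x_0=3-2\lambda$, where $\lambda\in(1,2)$, the constant $x_r=0$, and gates
$$x_i=\min_{j\in J_i}(\beta_{ij}-x_j),\qquad\emptyset\ne J_i\subseteq\{r,0,\dots,i-1\}.$$
We require $|\beta_{ij}|\le1$, and $|x_i|\le1$ for all $\lambda\in(1,2)$.

The graph of a circuit has the root $v_r=r$, a node $u$ with prize $\lambda$, and nodes $v_0,v_1,\dots$ with prize $\lambda P$. Let $t_r=0$ and $t_i=10(i+1)$. The edges are:

- $ru$, with cost $3$;
- $uv_0$, with cost $10$;
- $v_iv_j$ for $j\in J_i$, with cost $t_i+t_j+\beta_{ij}$.

We choose $P>c(E)$.

**Lemma 7.** *Each $v_i$ grows until time $t_i+x_i$ and then joins the cluster of the root. For $i\ge1$, it does so through an edge $v_iv_j$ for which $j$ attains the minimum in the definition of $x_i$.*

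*Proof.* The node $u$ dies with radius $\lambda$. The node $v_0$ wakes it at time $10-\lambda$, and together they reach $r$ at time $13-2\lambda=t_0+x_0$.

We continue by induction on $i$. For $0\le j<i$, the edge $v_iv_j$ is not tight while $v_j$ is growing, because $2(t_j+1)<t_i+t_j-1$. Afterwards, $v_j$ keeps the radius $t_j+x_j$. So the edge becomes tight when $v_i$ has grown until time $t_i+\beta_{ij}-x_j$. The same formula holds for $j=r$. The earliest of these times is $t_i+x_i$. ∎

**Theorem 5.** *Consider the rooted GW scheme with strong pruning and $\pi_0=0$.*

- *(a) For every odd $n\ge5$, there is an outerplanar instance with $n$ nodes on which the scheme returns at least $2^{(n-3)/2}$ different trees.*
- *(b) It is NP-hard to decide whether some $\lambda\in(1,2)$ makes the scheme return a tree with a given number of nodes.*

*Proof.* (a) Let $y_1=x_0$. For $i=1,\dots,k$, define the two gates
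$$\bar y_i=-y_i,\qquad y_{i+1}=\min\{2^{-i}-y_i,\ 2^{-i}-\bar y_i\}=2^{-i}-|y_i|.$$
Then $|y_i|\le2^{1-i}$. The graph is a path followed by a chain of triangles, and it has $2k+3$ nodes. Pruning keeps every $v_i$, and it keeps $u$ because $u$ connects $v_0$ to the root. So the returned tree is $F$. By Lemma 7, it records the sign of each nonzero $y_i$ with $i\le k$.

All sign patterns occur. Given $s_1,\dots,s_k\in\{\pm1\}$, set $y_{k+1}=0$ and $y_i=s_i(2^{-i}-y_{i+1})$. Downward induction shows that $y_i$ has sign $s_i$ and that
$$2^{-k}\le|y_i|\le2^{1-i}-2^{-k}.\tag{8}$$
In particular $|y_1|<1$, so these values arise from some $\lambda\in(1,2)$.

(b) We reduce from satisfiability. Given a CNF formula with $k$ variables, represent its literals by the gates $y_i$ and $\bar y_i$. For each clause, add a gate $\kappa$ equal to the minimum of its negated literal values. Then add the gate $\Phi=\min_\kappa(-\kappa)$, which is the minimum over all clauses of the largest literal value. The last gate is
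$$z=\min\{-\Phi,\ -2^{-k-1}-x_r\}.$$

Subdivide the edge between the nodes of $\Phi$ and $z$ by a node $u'$ with prize $0$, at distance $1$ from the node of $\Phi$. The node $u'$ is absorbed at time $1$, and from then on its radius is that of the node of $\Phi$ minus $1$. So the times in Lemma 7 do not change.

Pruning keeps $u'$ exactly when $z$ is attached through it, and it keeps all other nodes. If the returned tree is spanning, then $\Phi\ge2^{-k-1}$. Every clause then contains a literal with a positive value, so the formula is satisfiable.

Conversely, by (8), a satisfying assignment gives a parameter with $\Phi\ge2^{-k}$. For this parameter, $z$ is attached through $u'$ and the tree is spanning. All numbers in the construction have polynomial length. ∎

The exponential behavior comes from the growth rule and not from the rooted problem. If we give the root a fixed prize $\pi_0(r)>2c(E)$ and run the unrooted scheme, every factor-2 solution contains $r$. This solves the rooted problem within the same factor 2, and by Theorem 2 its regularization path has quasi-polynomial length.

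## References

[BMWW23] E. Breen, R. Mirka, Z. Wang, and D. P. Williamson. Revisiting Garg's 2-approximation algorithm for the $k$-MST problem in graphs. arXiv:2306.01867, 2023.

[BV06] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

[Car83] P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

[CRW04] F. Chudak, T. Roughgarden, and D. P. Williamson. Approximate $k$-MSTs and $k$-Steiner trees via the primal-dual method and Lagrangean relaxation. *Mathematical Programming*, 2004.

[ES76] M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 1976.

[FFFdP10] P. Feofiloff, C. G. Fernandes, C. E. Ferreira, and J. Coelho de Pina. A note on Johnson, Minkoff and Phillips' algorithm for the prize-collecting Steiner tree problem. arXiv:1004.1437, 2010.

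[Gar05] N. Garg. Saving an epsilon: a 2-approximation for the $k$-MST problem in graphs. In *STOC*, 2005.

[GKLRS07] A. Gupta, J. Könemann, S. Leonardi, R. Ravi, and G. Schäfer. An efficient cost-sharing mechanism for the prize-collecting Steiner forest problem. In *SODA*, 2007.

[GR19] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *FOCS*, 2019. arXiv:1811.05115.

[Gus80] D. Gusfield. *Sensitivity analysis for combinatorial optimization*. PhD thesis, University of California, Berkeley, 1980.

[GW95] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 1995.

[HIS14] C. Hegde, P. Indyk, and L. Schmidt. A fast, adaptive variant of the Goemans-Williamson scheme for the prize-collecting Steiner tree problem. In *11th DIMACS Implementation Challenge*, 2014.

[JMP00] D. S. Johnson, M. Minkoff, and S. Phillips. The prize collecting Steiner tree problem: theory and practice. In *SODA*, 2000.

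[Meh88] K. Mehlhorn. A faster approximation algorithm for the Steiner problem in graphs. *Information Processing Letters*, 1988.

[MS01] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 2001.

[PFFSW20] A. Paul, D. Freund, A. Ferber, D. B. Shmoys, and D. P. Williamson. Budgeted prize-collecting traveling salesman and minimum spanning tree problems. *Mathematics of Operations Research*, 2020.

[ST83] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.
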